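# OPTIMAL SPEED OF DEVIATIONS IN NONLINEAR BIFURCATING AUTOREGRESSIVE MODELS WITH UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bifurcating autoregressive processes with bounded autoregressive functions of known Hölder smoothness $\beta$. The noise law is unknown. Its marginal densities are bounded, locally bounded below, of finite variance, and rough of index $a\in(0,2]$, where $a=2$ imposes no roughness and $a=1$ corresponds to a jump. We determine, up to constant factors, the minimax speed of deviations on a compact interval, whenever this speed dominates the logarithm of the sample size $N$. A single estimator attains it for all $a$ and all such error levels. For $a<2$, it exceeds the Nadaraya–Watson speeds by an unbounded factor. For uniform estimation up to an additive constant, the minimax rate is the same as with known noise if and only if $\beta\le1$ or $a=2$. Otherwise new rates appear, with an elbow at $a=1/2$.

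## 1. Introduction

**1.1. Nonlinear BAR processes.** Bifurcating autoregressive (BAR) processes go back to Cowan and Staudte [9] and describe how a trait is transmitted along a cell genealogy. Their nonlinear version (NBAR) is studied in [4, 5, 6, 7].

Cells are labelled by positive integers, the daughters of $k$ being $2k$ and $2k+1$. We write $\mathbb G_n=\{2^n,\dots,2^{n+1}-1\}$ and $\mathbb T_n=\mathbb G_0\cup\dots\cup\mathbb G_n$.

**Definition 1.** Let $f_0,f_1:\mathbb R\to\mathbb R$ be measurable and let $G$ be a centered density on $\mathbb R^2$, with marginals $G_0,G_1$. The associated NBAR process is given by
$$X_{2k}=f_0(X_k)+\varepsilon_{2k},\qquad X_{2k+1}=f_1(X_k)+\varepsilon_{2k+1},\qquad k\ge1,$$
where the pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$ are independent with density $G$, and independent of $X_1$.

The law $\mu$ of $X_1$ is arbitrary. We observe $(X_k)_{k\in\mathbb T_{n+1}}$, set $N=|\mathbb T_n|$, and estimate $f_\iota$, $\iota\in\{0,1\}$, on a compact interval $\mathcal D$ with nonempty interior.

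**1.2. Nadaraya–Watson estimators and the noise.** Bitseki Penda and Olivier [6] proved that Nadaraya–Watson estimators reach the rate $N^{-\beta/(2\beta+1)}$, up to an arbitrarily slowly growing factor, and that this rate is optimal for Gaussian noise. In [7] they state a moderate deviation principle for these estimators. With bandwidth $h$, an error $\delta$ has a logarithmic probability of order $-Nh\delta^2$, provided $h^\beta=o(\delta)$. All these speeds are therefore smaller than
$$N\delta^{2+1/\beta}.\tag{1}$$
For independent data, median-of-means versions of local averages give deviation bounds under a mere variance condition, see Ben-Hamou and Guyader [2].

These procedures make no use of the shape of the noise. Yet all cells share the same noise law, and the Hölder condition imposed on it in [7] allows very irregular densities when $\beta<1$. An irregular density is much easier to locate than a smooth one, if it is known.

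**1.3. Objective.** We ask what the best speed is among all estimators, and how much is lost because $G$ is unknown. We use a minimax criterion in the spirit of Korostelev [18].

**Definition 2 (Optimal speed).** Given a model and a loss, let $p_n(\delta)$ be the infimum over estimators of the supremum over the model of $\mathbb P(\text{loss}>\delta)$. We call $(s_n)$ the optimal speed at level $(\delta_n)$ if $-s_n^{-1}\log p_n(\delta_n)$ stays between two positive constants for large $n$.

For $a\in(0,2]$ and $\delta\in(0,1]$, put $\tau=N^{-1/(a+1)}$ and
$$s_N(\delta)=N\delta^{2+1/\beta}I_N(\delta),\qquad
I_N(\delta)=\begin{cases}\delta^{a-2}&\text{if }\delta\ge\tau,\\
\tau^{a-2}&\text{if }\delta<\tau,\ a>1/2,\\
N\big(1+\log(\tau/\delta)\big)&\text{if }\delta<\tau,\ a=1/2,\\
N\delta^{2a-1}&\text{if }\delta<\tau,\ a<1/2.\end{cases}\tag{2}$$
Under the assumptions of Section 2.1, and when $s_N(\delta)\gg\log N$, we prove that $s_N(\delta)$ is the optimal speed for estimating $f_\iota$ up to an additive constant. The constant itself is identified only by the centering of the noise and has speed $N\delta^2$.

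Heuristically, the details of the noise density at a scale $\sigma\ge\delta$ carry Fisher information $\sigma^{a-2}$, and a sample of size $N$ reveals a fraction $1\wedge N\sigma^{a+1}$ of it. The factor $I_N(\delta)$ is the information that can be recovered.

Adaptation to an unknown noise with finite Fisher information is classical, see Stone [22] for location and Linton and Xiao [20] for nonparametric regression. Known singular densities are treated by Ibragimov and Has'minskii [14]. Jirak, Meister and Reiss [16] adapt to a singularity at the endpoint of one-sided errors. Baraud, Birgé and Sart [1] bound the Hellinger risk in regression with irregular, possibly unknown errors, in terms of the complexities of the two models involved. For a location parameter, recent positive and negative results on adaptation are given in [8, 13, 17]. To our knowledge, the cost of ignorance expressed by (2) has not been determined before, even for regression with independent observations.

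Several of our tools are borrowed. Pairwise differences of residuals underlie minimum error entropy methods [12], and scores of smoothed densities are used in [13]. Confidence levels are combined following Lepski [19] and Devroye et al. [11]. Mixtures over random signs are standard in testing [15]. The elbow at $a=1/2$, that is at smoothness $1/4$, recalls the one found by Bickel and Ritov [3].

## 2. Optimal speed of deviations

**2.1. Model constraints.** Fix $\beta,L,\ell>0$ and $r\ge1$. Let $\lfloor\beta\rfloor$ be the largest integer strictly smaller than $\beta$. The class $\mathcal F$ consists of the measurable $f:\mathbb R\to[-\ell,\ell]$ such that
$$|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le L|x-y|^{\beta-\lfloor\beta\rfloor},\qquad x,y\in\mathcal D.$$
Set $R=\ell+\max_{x\in\mathcal D}|x|$. The class $\mathcal G_a$ consists of the densities $p$ on $\mathbb R$ which satisfy the next two assumptions.

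**Assumption 3.** The density $p$ is centered with variance at most $r$. Moreover $p\le r$ on $\mathbb R$ and $p\ge1/r$ on $[-R,R]$.

**Assumption 4 (Roughness of index $a$).** With $\hat p$ the characteristic function of $p$,
$$W_p(\omega):=\int_{-\omega}^{\omega}\xi^2|\hat p(\xi)|^2d\xi\ \ge\ \omega^{2-a}/r\qquad\text{for all }\omega\ge1.$$

We call *the model* the set of $(f_0,f_1,G)$ with $f_0,f_1\in\mathcal F$ and $G_0,G_1\in\mathcal G_a$. The dependence between sisters is arbitrary. We do not require the ergodic rate smaller than $1/2$ that is used in [5, 6, 7].

For $r$ large enough, Assumption 4 holds with $a=2$ for any given density. By Lemma 10 below, it holds with index $a$ when $\int(p(y-u)-p(y))^2dy$ is of exact order $|u|^a$ as $u\to0$. Examples are:

- a density of bounded variation with a jump, such as the uniform one, for which $a=1$;
- a cusp $|y|^\alpha$ with $\alpha<1/2$, for which $a=1+2\alpha$;
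- the Hölder continuous wavelet series of Section 3.3, for any $a\in(0,2)$.

We measure errors by
$$\|h\|_{\mathcal D}=\sup_{x\in\mathcal D}|h(x)|,\qquad\|h\|_\circ=\inf_{z\in\mathbb R}\|h-z\|_{\mathcal D}=\tfrac12\sup_{x,x'\in\mathcal D}|h(x)-h(x')|.$$

**2.2. Main results.**

**Theorem 5 (Upper bound).** *There are estimators $\hat f_{\iota,n}$ and constants $c,C>0$, all depending only on $(\beta,L,\ell,r,\mathcal D)$, with the following property. For every $a\in(0,2]$, every element of the model, every $\mu$, every $n\ge1$ and every $\delta\in(0,1]$,*
$$\mathbb P_\mu\big(\|\hat f_{\iota,n}-f_\iota\|_\circ>\delta\big)\le CN^5e^{-cs_N(\delta)},\tag{3}$$
$$\mathbb P_\mu\big(\|\hat f_{\iota,n}-f_\iota\|_{\mathcal D}>\delta\big)\le CN^5e^{-cs_N(\delta)}+Ce^{-cN\delta^2}.\tag{4}$$

**Theorem 6 (Lower bound).** *Let $a\in(0,2]$, let $r$ exceed a constant $r_0(a,\ell,\mathcal D)$, and let $x\ne x'$ be interior points of $\mathcal D$. There are $c,C,\delta_0,n_0>0$ such that for all $n\ge n_0$, $\delta\le\delta_0$, all $\mu$ and every estimator $\tilde f$, with suprema taken over the model,*
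$$\sup\mathbb P_\mu\big(\tfrac12|(\tilde f-f_\iota)(x)-(\tilde f-f_\iota)(x')|>\delta\big)\ge e^{-C(1+s_N(\delta))},\tag{5}$$
$$\sup\mathbb P_\mu\big(|\tilde f(x)-f_\iota(x)|>\delta\big)\ge e^{-C(1+s_N(\delta)\wedge N\delta^2)},\tag{6}$$
$$\sup\mathbb P_\mu\big(\|\tilde f-f_\iota\|_\circ>\delta\big)\ge1/2\qquad\text{if }s_N(\delta)\le c\log N.\tag{7}$$

These bounds should be compared with the following ones, where $s_N^*(\delta)=N\delta^{a+1/\beta}$.

**Proposition 7 (Known noise).** *For each $G$ with marginals in $\mathcal G_a$, some estimator depending on $G$ satisfies $\mathbb P_\mu(\|\tilde f-f_\iota\|_{\mathcal D}>\delta)\le CN^5e^{-cs^*_N(\delta)}$ for all $f_0,f_1\in\mathcal F$ and $\delta\le1$. Conversely, in the setting of Theorem 6, there is one fixed $G$ for which (5), (6) and (7) hold with suprema over $f_0,f_1$ only, and with $s_N^*(\delta)$ in place of both $s_N(\delta)$ and $s_N(\delta)\wedge N\delta^2$.*

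**Corollary 8.** *Consider the setting of Theorem 6.*

(i) *Let $\delta_n\to0$ and $s_N(\delta_n)/\log N\to\infty$. The optimal speed is $s_N(\delta_n)$, both for $\|\cdot\|_\circ$ and for the loss in (5). If also $N\delta_n^2\to\infty$, the optimal speed for $\|\cdot\|_{\mathcal D}$ and for the error at $x$ is $s_N(\delta_n)\wedge N\delta_n^2$.*

(ii) *The minimax rate of convergence in probability for $\|\cdot\|_\circ$ is*
$$\delta_N^\circ=\begin{cases}(\log N/N)^{\beta/(a\beta+1)}&\text{if }\beta\le1,\\
\big(\log N/N^{3/(a+1)}\big)^{\beta/(2\beta+1)}&\text{if }\beta>1,\ a>1/2,\\
N^{-2\beta/(2\beta+1)}&\text{if }\beta>1,\ a=1/2,\\
(\log N/N^2)^{\beta/((2a+1)\beta+1)}&\text{if }\beta>1,\ a<1/2.\end{cases}$$
*For $\|\cdot\|_{\mathcal D}$ it is $\delta_N^\circ\vee N^{-1/2}$.*

(iii) *With known noise, the worst rate over $G$ is $\delta_N^*=(\log N/N)^{\beta/(a\beta+1)}$ for both losses. We have $\delta_N^\circ=\delta_N^*$ if $\beta\le1$ or $a=2$. Otherwise $\delta_N^\circ/\delta_N^*$ grows at least like a positive power of $N$.*

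**Remark 9.** If $a<2$, both speeds in (i) exceed (1) by a factor tending to infinity. If $a=2$, Theorem 5 reaches (1) with a finite variance and no smoothness of the noise.

We identify the order of the logarithmic probabilities, not a rate function. Optimality is in the worst case over $\mathcal G_a$: particular densities, such as those of [16], can allow faster estimation.

## 3. Proofs

**3.1. Preliminaries.** We write $|\cdot|_s$ for the norm of $L^s(\mathbb R)$, $\Delta_uh=h(\cdot-u)-h$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Constants $c,C>0$ may change from line to line. From (2),
$$I_N(\delta)\text{ is nonincreasing in }\delta,\qquad\delta^2I_N(\delta)\text{ is nondecreasing in }\delta\text{ and at most }1.\tag{8}$$
If $p$ is centered with variance at most $r$, then $|\hat p(\xi)|\ge1-r\xi^2/2$. Hence
$$W_p(\omega)\ge(\omega\wedge r^{-1/2})^3/6,\qquad\omega>0.\tag{9}$$

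We use three standard facts.

**(F1)** If each of $t$ independent variables lies in a given interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-t/8}$. This follows from Hoeffding's inequality.

**(F2)** (Talagrand's inequality, see [21].) Let $Z_1,\dots,Z_m$ be independent. Consider a countable class of functions $h$ with $|h|\le B$ and $\operatorname{Var}h(Z_k)\le\sigma^2$, and let $Z=\sup_h|m^{-1}\sum_k(h(Z_k)-\mathbb Eh(Z_k))|$. With probability at least $1-e^{-t}$,
$$Z\le2\mathbb EZ+C\big(\sigma\sqrt{t/m}+Bt/m\big).$$
For a single function and $t\ge1$, the term $2\mathbb EZ$ can be dropped.

**(F3)** (See [23, Chapter 2].) For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. For disjoint events $E_1,\dots,E_K$ with $K\ge2$, Fano's inequality gives
$$\frac1K\sum_lP_l(E_l)\le\frac{\max_l\mathrm{KL}(P_l,Q)+\log2}{\log K}.$$

The next two lemmas are proved in the Appendix.

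**Lemma 10.** *Let $p$ be a bounded centered density with variance at most $C_1$. Suppose that*
$$c_1v^a\le\sup_{|u|\le v}|\Delta_up|_2^2\le C_1v^a\qquad\text{for }0<v\le v_1.$$
*Then Assumption 4 holds as soon as $r$ exceeds a constant depending only on $(a,c_1,C_1,v_1)$.*

**Lemma 11 (Selection).** *Consider finitely many candidates $(g_\alpha,d_\alpha,t_\alpha)$, with $g_\alpha$ in a seminormed space, $d_\alpha>0$ and $t_\alpha$ a positive integer. One can select $\hat g$ from these data so that the following holds for all $f$ and all integers $t\ge1$. If $\|g_\alpha-f\|\le d_\alpha$ whenever $t_\alpha\ge t$, then $\|\hat g-f\|\le3d_\alpha$ whenever $t_\alpha\ge t$.*

**3.2. Proof of Theorem 5.** Fix $\iota$ and write $f=f_\iota$, $p=G_\iota$. For $k\in\mathbb G_n$, put $Y_k=X_{2k+\iota}$ and $\epsilon_k=\varepsilon_{2k+\iota}$. Given $(X_k)_{k\in\mathbb T_n}$, we have the regression model $Y_k=f(X_k)+\epsilon_k$, with independent errors of density $p$.

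The estimator is built in rounds. Each round learns a score function from one set of residuals and uses it on another set to halve the error. It also tests whether the score is informative enough, and aborts if it is not. This test is what removes the need to know $a$.

*Step 1. Filters.* Let $\theta=1/200$, $d_j=(\ell\vee1)2^{-j}$ and $\omega_j=\theta/d_j$. Fix an even smooth function $w$ with $\mathbf 1_{[-1,1]}\le w\le\mathbf 1_{[-2,2]}$. For $0\le i\le i'$, define
$$w_{i,i'}(\xi)=\sum_{l=i}^{i'}2^{-3(l-i)/2}w(\xi/\omega_l),\qquad q_{i,i'}(y)=\frac1{2\pi}\int\xi\sin(\xi y)\,w_{i,i'}(\xi)\,d\xi,$$
and let $\mathcal Q_j=\{q_{i,i'}:i\le i'\le j\}$. The function $w_{i,i'}$ vanishes outside $[-2\omega_{i'},2\omega_{i'}]$, and $0\le w_{i,i'}(\xi)\le2\wedge C(\omega_i/|\xi|)^{3/2}$. By scaling and Plancherel's identity, $q=q_{i,i'}\in\mathcal Q_j$ satisfies
$$|q|_1\le C\omega_i\le C/d_j,\qquad|q|_2^2\le C(i'-i+1)d_i^{-3},\qquad|q*p|_2^2\le2A(q),\tag{10}$$
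where
$$A(q)=\frac1{2\pi}\int\xi^2w_{i,i'}(\xi)|\hat p(\xi)|^2d\xi.$$
For independent $\epsilon,\epsilon'$ of density $p$, set
$$\Lambda(u)=\mathbb E\,q(\epsilon-\epsilon'+u)=\frac1{2\pi}\int\xi\sin(\xi u)\,w_{i,i'}(\xi)|\hat p(\xi)|^2d\xi.$$
If $|u|\le3d_j$, then $|\xi u|\le6\theta$ on the support of $w_{i,i'}$. Since $|\sin z-z|\le|z|^3/6$,
$$|\Lambda(u)-A(q)u|\le18\theta^2A(q)d_j\le\theta A(q)d_j.\tag{11}$$

We claim that
$$\max_{q\in\mathcal Q_j}\ \min\big\{A(q),\,NA(q)^2/|q|_2^2\big\}\ge c\,I_N(d_j\wedge1).\tag{12}$$
Assumption 4 and (9) give $A(q_{l,l})\ge cd_l^{a-2}$ for all $l\ge0$. For $q_{l,l}$ the minimum in (12) is therefore at least $c\min\{d_l^{a-2},Nd_l^{2a-1}\}$. If $d_j\ge\tau$ or $a<1/2$, the choice $l=j$ proves (12).

Otherwise let $i\le j$ be the first index with $d_i<\tau$, so that $d_i\ge\tau/2$. If $a>1/2$, take $l=i$. If $a=1/2$, take $q=q_{i,j}$. Then $A(q)\ge c(j-i+1)d_i^{-3/2}$ and $d_i^{-3/2}\ge N$. By (10), both terms of the minimum are at least $cN(j-i+1)$. This proves (12).

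*Step 2. Definition of a round.* Let $h_j$ be the largest number of the form $|\mathcal D|2^{-i}$, $i\ge0$, with $Lh_j^\beta\le\theta d_j/4$. Partition $\mathcal D$ into *pieces* of length $h_j$, and each piece into $\lceil8\beta^2/\theta\rceil$ equal *bins*. The partitions into pieces are nested in $j$, and the bins have length at least $cd_j^{1/\beta}$.

A round of level $j<N$ takes as input an integer $t\ge1$, two disjoint sets $\mathcal A,\mathcal B\subset\mathbb G_n$, and a function $g$ which is a polynomial of degree at most $\lfloor\beta\rfloor$ on each piece. Write $d=d_j$.

Discard from $\mathcal A$ and $\mathcal B$ the indices with $X_k\notin\mathcal D$. Let $m=|\mathcal A|$, and let $m_*$ be the minimum of $m$ and of the numbers $|\{k\in\mathcal B:X_k\in B\}|$ over all bins $B$. If $m_*<t$, abort. Otherwise form in each bin $t$ disjoint blocks of $b=[m_*/t]$ indices of $\mathcal B$, where $[\cdot]$ is the integer part.

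Let $Z_k=Y_k-g(X_k)$. For each $q\in\mathcal Q_j$, define the score
$$\psi(y)=\frac1m\sum_{k\in\mathcal A}q(y-Z_k).$$
For a bin $B$ and $s\in\{0,1\}$, let $M_B^s$ be the median of the $t$ block averages of $\psi(Z_k+sd)$. With $B_1$ the first bin, put
$$S=M^1_{B_1}-M^0_{B_1},\qquad\lambda=C_*\Big(\frac t{m_*d}+|q|_2\sqrt{\frac t{m_*m}}\Big),$$
where $C_*\ge1$ is fixed in Step 3.

If $S<\lambda$ for all $q$, abort. Otherwise take the first $q$ with $S\ge\lambda$, and let $z$ be the step function equal to $dM_B^0/S$ on each bin $B$. On each piece, let $P$ be the best uniform approximation of $z$ by a polynomial of degree at most $\lfloor\beta\rfloor$, with ties broken by a fixed rule. The output is $g+P$.

*Step 3. Analysis of a round.* We condition on $(X_k)_{k\in\mathbb T_n}$ and on $g$, which will only depend on errors with indices outside $\mathcal A\cup\mathcal B$. Suppose that $\|f-g\|_\circ\le d$ and $m_*\ge t$. We claim that, outside an event of probability $CN^3e^{-t/8}$:

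(a) if the round does not abort, its output is within $d/2$ of $f$ for $\|\cdot\|_\circ$;

(b) the round does not abort if some $q\in\mathcal Q_j$ satisfies
$$t\le(4C_*)^{-2}\,m_*d^2\min\big\{A(q),\,mA(q)^2/|q|_2^2\big\}.\tag{13}$$

The correction $P$ depends only on differences of residuals. We may thus add a constant to $g$ and assume that $u=f-g$ satisfies $|u|\le d$ on $\mathcal D$. Then $Z_k=\epsilon_k+u(X_k)$. Let $\bar u$ be the average of $u(X_k)$ over $\mathcal A$.

By Taylor's formula, on each piece $u$ is within $\theta d/4$ of a polynomial of degree at most $\lfloor\beta\rfloor$. This polynomial is bounded by $2d$, so its derivative is bounded by $4\beta^2d/h_j$, by Markov's inequality for polynomials. Consequently
$$|u(x)-u(x')|\le\theta d\qquad\text{for }x,x'\text{ in the same bin}.\tag{14}$$

Fix $q$, write $A=A(q)$, and set
$$\zeta=\sqrt{\frac{At}{m_*}}+\frac t{m_*d}+|q|_2\sqrt{\frac t{m_*m}}.$$

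We first control the mean response of the score,
$$\Psi(v)=\int\psi(y+v)p(y)\,dy=-\frac1m\sum_{k\in\mathcal A}(q*p)(Z_k-v).$$
By (10) and $p\le r$, the summands are bounded by $C/d$ and have variance at most $2rA$. Also $\mathbb E\Psi(v)=m^{-1}\sum_{k\in\mathcal A}\Lambda(v-u(X_k))$. By (F2) and (11), for each fixed $|v|\le2d$, with probability at least $1-e^{-t}$,
$$|\Psi(v)-A(v-\bar u)|\le\theta Ad+C\zeta.\tag{15}$$
We impose (15) at the points $v=u(X_k)+sd$, $k\in\mathcal B$, $s\in\{0,1\}$. There are at most $2N$ of them.

We next control the size of the score. Its $L^2$ norm is too sensitive to clusters of residuals, so we use the norm of $L^2+L^1$:
$$|h|_+=\inf_{h=h_1+h_2}\big(b^{-1/2}|h_1|_2+|h_2|_1\big)=\sup\Big\{\int\chi h:\ |\chi|_2\le b^{-1/2},\ |\chi|_\infty\le1\Big\}.$$
The equality is the duality between $L^2+L^1$ and $L^2\cap L^\infty$. By separability, countably many $\chi$ suffice.

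For such $\chi$, the variable $\int\chi(y)q(y-Z_k)dy$ is bounded by $|q|_1$, and its variance is at most $r|q|_1^2/b$ by Young's inequality. Moreover,
$$\mathbb E|\psi-\mathbb E\psi|_+\le b^{-1/2}\,\mathbb E|\psi-\mathbb E\psi|_2\le\frac{|q|_2}{\sqrt{bm}},\qquad|\mathbb E\psi|_+\le\sqrt{2A/b}.$$
Since $b\ge m_*/(2t)$ and $m\ge m_*$, (F2) and (10) give, with probability at least $1-e^{-t}$,
$$|\psi|_+\le C\zeta.\tag{16}$$

Now condition also on $(\epsilon_k)_{k\in\mathcal A}$, and suppose that (15) and (16) hold. For any decomposition $\psi=h_1+h_2$, a block average has mean absolute deviation at most $\sqrt{r/b}\,|h_1|_2+2r|h_2|_1$. With probability at least $3/4$, it is therefore within $8r|\psi|_+$ of its mean. That mean is an average of values $\Psi(u(X_k)+sd)$ with $X_k$ in the bin. By (14), (15), (16) and (F1), with probability at least $1-e^{-t/8}$,
$$|M_B^s-A(u(x)+sd-\bar u)|\le2\theta Ad+C\zeta\qquad\text{for all }x\in B.$$
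The first term of $\zeta$ is the geometric mean of $Ad$ and $t/(m_*d)$. We can thus fix $C_*$ so large that $C\zeta\le\theta Ad+\theta\lambda$.

There are at most $N$ bins, since $m_*\ge1$, and at most $N^2$ filters. Outside an event of probability $CN^3e^{-t/8}$, we therefore have, for all $q$, $B$, $s$ and $x\in B$,
$$|M_B^s-A(u(x)+sd-\bar u)|\le3\theta Ad+\theta\lambda,\qquad|S-Ad|\le6\theta Ad+2\theta\lambda.\tag{17}$$

If $S\ge\lambda$, then (17) forces $\lambda\le2Ad$. The two errors in (17) are then at most $5\theta Ad$ and $10\theta Ad$. As $|u-\bar u|\le2d$,
$$\|z-(u-\bar u)\|_{\mathcal D}\le\frac{25\theta d}{1-10\theta}\le27\theta d.$$
On each piece, $z$ is thus within $28\theta d$ of a polynomial of degree at most $\lfloor\beta\rfloor$. Hence $\|P-(u-\bar u)\|_{\mathcal D}\le55\theta d\le d/2$, which is (a).

Under (13) we have $\lambda\le Ad/2$. Then (17) gives $S\ge(1-7\theta)Ad\ge\lambda$, which is (b).

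*Step 4. Runs and selection.* The set $\{2k:k\in\mathbb G_{n-1}\}$ has at least $N/4$ elements. Let $c_0=(1-2^{-1/(2\beta)})/8$. For each $J\in\{1,\dots,N\}$, fix in this set disjoint subsets $\mathcal A_j,\mathcal B_j$, $0\le j<J$, with
$$|\mathcal A_j|=|\mathcal B_j|=[c_0\rho_jN],\qquad\rho_j=2^{-(J-j)/(2\beta)}.$$

For $t\in\{1,\dots,N\}$, the run $(J,t)$ starts from $g=0$ and performs the rounds of levels $0,\dots,J-1$ on these subsets. If no round aborts, its final output $g_{J,t}$ provides the candidate $(g_{J,t},d_J,t)$. Let $\hat g$ be selected among all candidates by Lemma 11, for the seminorm $\|\cdot\|_\circ$.

We have $\|f\|_\circ\le d_0$. By induction on the rounds and a union bound, for each $t$ there is an event of probability at most $CN^5e^{-t/8}$ outside which (a) and (b) apply to every round of every run $(J,t')$ with $t'\ge t$. In that case,
$$\|\hat g-f\|_\circ\le3d_J\qquad\text{whenever the run }(J,t)\text{ does not abort}.\tag{18}$$

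*Step 5. A run that succeeds.* Let $s=s_N(\delta)$. Choose $J$ with $\delta/6<d_J\le\delta/3$, and $t=[c_1s]$ for a small constant $c_1$. We may assume $s\ge1/c_1$, since (3) is trivial otherwise. By (8), $s\le N\delta^{1/\beta}$. So $N$ is large, $\delta\ge N^{-\beta}$, and $J,t\le N$. The weights $\rho_j$ satisfy
$$\rho_j^2d_j^{1/\beta}=d_J^{1/\beta}\ge c\delta^{1/\beta},\tag{19}$$
and in particular $N\rho_jd_j^{1/\beta}\ge cs$.

Given $(X_k)_{k\in\mathbb T_{n-1}}$, the variables $X_{2k}$, $k\in\mathbb G_{n-1}$, are independent, with densities at least $1/r$ on $\mathcal D$. Each level $j<J$ has at most $C\delta^{-1/\beta}\le CN$ bins. By Chernoff's bound, outside an event of probability $CN^2e^{-cs}$, every round of the run has
$$m\ge cN\rho_j,\qquad m_*\ge cN\rho_jd_j^{1/\beta}\ge cs.$$
For the filter provided by (12), we then get
$$m_*d_j^2\min\big\{A,\,mA^2/|q|_2^2\big\}\ge cN\rho_j^2d_j^{2+1/\beta}I_N(d_j\wedge1)\ge cs,$$
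using (19), (8) and $d_j>\delta/3$. These constants do not depend on $c_1$. For $c_1$ small enough, $m_*\ge t$ and (13) hold in every round. By (b) and (18), $\hat g$ satisfies (3).

*Step 6. The additive constant.* Now let $m$ be the number of $k\in\mathbb G_n$ with $X_k\in\mathcal D$. As above, $m\ge cN$ outside an event of probability $e^{-cN}$.

For $1\le t\le m$, let $M_t$ be the median of $t$ averages of the residuals $Y_k-\hat g(X_k)$, over disjoint blocks of $[m/t]$ such indices. Put $v_t=\sqrt{8rt/m}$ and select $\hat M$ among the candidates $(M_t,2v_t,t)$ by Lemma 11. Our estimator is
$$\hat f_{\iota,n}=\hat g+\hat M.$$
It satisfies (3) because $\hat g$ does.

To prove (4), we may assume that $N\delta^2$ is large. Suppose that $\|f-\hat g-z_0\|_{\mathcal D}\le\delta/10$ for some real $z_0$. Let $t_0$ be the least integer with $v_{t_0}\ge\delta/10$. Then $cN\delta^2\le t_0\le m$ and $v_{t_0}\le\sqrt2\,\delta/10$.

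By Chebyshev's inequality and (F1), outside an event of probability $Ce^{-t_0/8}$, the median of the block averages of the errors $\epsilon_k$ lies in $[-v_t,v_t]$ for all $t\ge t_0$. Each residual is within $\delta/10$ of $\epsilon_k+z_0$. Hence $|M_t-z_0|\le2v_t$ for all $t\ge t_0$, and $|\hat M-z_0|\le6v_{t_0}\le9\delta/10$. Since $s_N(\delta/10)\ge cs_N(\delta)$ by (8), inequality (4) follows from (3). ∎

**3.3. Proof of Theorem 6.** By symmetry, let $\iota=0$. We take $f_1=0$ and independent sisters. Constants may now depend on $a$.

*Step 1. A family of noise densities.* Fix a smooth, even, positive density $p_\flat$ of finite variance, with $\log p_\flat$ Lipschitz, which equals a constant $\pi_0$ on $[-R-8,R+8]$. Let $U=[R+2,R+3]$ and $U'=[R+5,R+6]$.

Let $\eta_{jk}=2^{j/2}\eta(2^j\cdot-k)$ be orthonormal Daubechies wavelets [10], where $\eta$ is $C^1$, supported in an interval of length $S_0\ge1$, and orthogonal to affine functions. For $a<2$, consider
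$$p_\sigma=p_\flat+\sum_{j\ge0}\sum_k\gamma_j\sigma_{jk}\eta_{jk},\qquad\gamma_j=\kappa2^{-j(a+1)/2},\qquad\sigma_{jk}\in\{-1,0,1\},\tag{20}$$
where only wavelets supported in $U\cup U'$ are used.

Level $j$ of this series is bounded by $C\kappa2^{-ja/2}$, and its derivative by $C\kappa2^{j(1-a/2)}$. We fix $\kappa$ so small that $|p_\sigma-p_\flat|\le\pi_0/2$. Then $p_\sigma$ satisfies Assumption 3 for large $r$, and $|\Delta_u(p_\sigma-p_\flat)|\le C|u|^{a/2}$. In particular $|\Delta_up_\sigma|_2^2\le C|u|^a$ for $|u|\le1$.

Let $H$ be the interval of length $S_02^{-j}$ supporting a wavelet used in (20). Since $\eta_{jk}$ has zero integral and unit norm,
$$\gamma_j^2\sigma_{jk}^2=\Big(\int p_\sigma\eta_{jk}\Big)^2\le\frac1{|H|}\int_{|u|\le|H|}\int_H(\Delta_up_\sigma)^2\,dy\,du.$$
These intervals have bounded overlap, so
$$\gamma_j^2\sum_k\sigma_{jk}^2\le C\sup_{|u|\le S_02^{-j}}|\Delta_up_\sigma|_2^2.$$
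By Lemma 10, for fixed $c>0$ and $j_1$, and $r$ large enough,
$$p_\sigma\in\mathcal G_a\qquad\text{if }\sum_k\sigma_{jk}^2\ge c2^j\text{ for all }j\ge j_1.\tag{21}$$

Let $p^\natural\in\mathcal G_a$ correspond to $\sigma_{jk}=1$ for the wavelets supported in $U'$, and $\sigma_{jk}=0$ for the others. If $a=2$, let $p^\natural=p_\flat$, which belongs to $\mathcal G_2$ for large $r$ by (9). Throughout, $G_1=p^\natural$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$, and let
$$g(y)=5\delta\,\chi\big((y-x)/h\big),\qquad h=C_2\delta^{1/\beta}.$$
For $C_2$ large and $\delta\le\delta_0$, we have $g\in\mathcal F$, and the support $V$ of $g$ lies in $\mathcal D\setminus\{x'\}$. We will compare $f_0=g$ with $f_0=0$.

*Step 2. Fixed noise.* Let $G_0=p$ be one of the densities above, and let $P_g^p$ be the law of the observations when $f_0=g$. The expected number of $k\in\mathbb T_n$ with $X_k\in V$ is at most $1+CNh$. By the chain rule, and since $\mathrm{KL}$ is bounded by the $\chi^2$ divergence,
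$$\mathrm{KL}(P^p_g,P^p_0)\le C(1+Nh)\sup_{|u|\le5\delta}\int\frac{(\Delta_up)^2}{p}.\tag{22}$$
For $p=p^\natural$ the integral is at most $C|u|^a$. Therefore
$$\mathrm{KL}\big(P^{p^\natural}_g,P^{p^\natural}_0\big)\le C\big(1+s_N^*(\delta)\big).\tag{23}$$
If $\delta\ge\tau$ or $a=2$, then $s_N^*(\delta)=s_N(\delta)$ and this bound will suffice. In Steps 3 to 5 we assume $a<2$ and $\delta<\tau$.

*Step 3. Random noise.* Let $j_N$ be the least $j$ with $S_02^{-j}\le\tau$. Let $p^*$ be obtained from $p^\natural$ by deleting the levels $j\ge j_N$. Its wavelet part has derivative at most $C\tau^{a/2-1}$, and $\tau^{a-2}\le I_N(\delta)$ by (8). Writing $P_g^*=P_g^{p^*}$, we get from (22) and (8)
$$\mathrm{KL}(P_g^*,P_0^*)\le C\big(1+s_N(\delta)\big).\tag{24}$$

We restore the missing levels at random, inside $U$. Place in $U$ a family of $K_0=[1/(15\tau)]$ disjoint intervals of length $15\tau$, called boxes. For a box $H$, let $(\eta_\alpha)$ be the wavelets of levels $j(\alpha)\ge j_N$ supported in its middle third. There are between $2^j\tau$ and $6\cdot2^j\tau$ of them at level $j$. With independent uniform signs $\sigma_\alpha$, put
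$$\varphi_{H,\sigma}=\pi_0^{-1}\sum_\alpha\gamma_{j(\alpha)}\sigma_\alpha\eta_\alpha.$$
Declare each box active with probability $1/2$, independently, and take
$$G_0=p^*+\pi_0\sum_{H\text{ active}}\varphi_{H,\sigma}.$$
By Hoeffding's inequality, at least $K_0/4$ boxes are active with probability at least $1-e^{-K_0/8}$. By (21),
$$\text{the prior probability that }G_0\notin\mathcal G_a\text{ is at most }e^{-K_0/8}.\tag{25}$$

Let $\bar P_g$ be the law of the observations averaged over this prior. A shift by at most $5\delta$ keeps the support of $\varphi_{H,\sigma}$ inside $H$, and $p^*=\pi_0$ near $U$. Hence
$$\frac{d\bar P_g}{dP_g^*}=\prod_HL_H^g,\qquad L^g_H=\frac12+\frac12\,\mathbb E_\sigma\prod_{k\in\mathbb T_n:\,X_{2k}\in H}\Big(1+\varphi_{H,\sigma}\big(X_{2k}-g(X_k)\big)\Big).$$

Let $\mathcal C$ be the $\sigma$-field generated by the observations, once each $X_{2k}$ that falls in a box has been replaced by the name of this box. Since $g$ vanishes on $U$, all the shifts $g(X_k)$ are $\mathcal C$-measurable. The density of $P_g^*$ is $\mathcal C$-measurable too, because its factor $p^*(X_{2k}-g(X_k))$ equals $\pi_0$ when $X_{2k}$ is in a box. Thus, under $P_g^*$ and given $\mathcal C$, the hidden positions are independent and uniform in their boxes.

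Each $L_H^g$ has conditional mean one. So $\bar P_g$ and $P_g^*$ coincide on $\mathcal C$, and under $\bar P_g$ the boxes are conditionally independent with densities $L_H^g$. The same holds with $0$ in place of $g$. The chain rule and $L_H^0\ge1/2$ yield
$$\mathrm{KL}(\bar P_g,\bar P_0)\le\mathrm{KL}(P_g^*,P_0^*)+\sum_H\mathbb E_g^*[T_H],\qquad T_H=2\,\mathbb E_g^*\big[(L_H^g-L_H^0)^2\,\big|\,\mathcal C\big].\tag{26}$$

*Step 4. One box.* Fix $H$. Suppose that it contains $m$ of the points $X_{2k}$, with shifts $u_1,\dots,u_m$, of which $m'$ are nonzero. Put
$$v_\alpha=\frac{\gamma_{j(\alpha)}^2}{\pi_0^2|H|},\qquad\bar v=\sum_\alpha v_\alpha,\qquad\Theta=\sup_{|u|\le5\delta}\sum_\alpha v_\alpha^2|\Delta_u\eta_\alpha|_2^2.$$
Then $\bar v\le C\tau^a$. Also $\bar v\le1/4$, because $|\varphi_{H,\sigma}|\le1/2$. We claim that
$$T_H\le m'(m-1)e^{m\bar v}\,\Theta.\tag{27}$$

Let $\sigma'$ be an independent copy of $\sigma$ and set $\varrho(u)=|H|^{-1}\int\varphi_{H,\sigma}(y-u)\varphi_{H,\sigma'}(y)\,dy$. We have $|\varrho|\le\bar v$ and $\varrho(0)=\sum_\alpha v_\alpha\sigma_\alpha\sigma'_\alpha$. Moreover,
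$$D_i:=\varrho(u_i)-\varrho(0)=\sum_{\alpha,\alpha'}\sqrt{v_\alpha v_{\alpha'}}\,\sigma_\alpha\sigma'_{\alpha'}\langle\Delta_{u_i}\eta_\alpha,\eta_{\alpha'}\rangle.$$
Expanding the square in $T_H$ and using translation invariance gives
$$T_H=\mathbb E_{\sigma,\sigma'}\Big[(1+\varrho(0))^m-\prod_{i=1}^m\big(1+\varrho(0)+D_i\big)\Big].$$
Apply Taylor's formula on $[0,1]$ to $z\mapsto\prod_i(1+\varrho(0)+zD_i)$, whose factors lie in $[1-\bar v,1+\bar v]$. This gives
$$T_H\le-\sum_i\mathbb E\big[(1+\varrho(0))^{m-1}D_i\big]+\frac12e^{m\bar v}\sum_{i\ne i'}\mathbb E|D_iD_{i'}|.\tag{28}$$

For the second sum, we use $2v_\alpha v_{\alpha'}\le v_\alpha^2+v_{\alpha'}^2$, Bessel's inequality, and the fact that $\Delta_{-u}$ is the adjoint of $\Delta_u$:
$$\mathbb ED_i^2=\sum_{\alpha,\alpha'}v_\alpha v_{\alpha'}\langle\Delta_{u_i}\eta_\alpha,\eta_{\alpha'}\rangle^2\le\Theta.$$

For the first sum, note that changing the signs of both $\sigma_\alpha$ and $\sigma'_\alpha$ leaves $\varrho(0)$ unchanged. The terms of $D_i$ with $\alpha\ne\alpha'$ therefore contribute nothing. For the diagonal terms, averaging over the sign $\sigma_\alpha\sigma'_\alpha$ and using the mean value theorem gives
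$$\mathbb E\big[(1+\varrho(0))^{m-1}\sigma_\alpha\sigma'_\alpha\big]\le v_\alpha(m-1)e^{m\bar v}.$$
Since $-\langle\Delta_u\eta_\alpha,\eta_\alpha\rangle=\frac12|\Delta_u\eta_\alpha|_2^2$, we obtain
$$-\mathbb E\big[(1+\varrho(0))^{m-1}D_i\big]\le\tfrac12(m-1)e^{m\bar v}\Theta.$$
At most $m'$ of the $D_i$ are nonzero, so (28) implies (27).

*Step 5. Summing over the boxes.* We have $|\Delta_u\eta_{jk}|_2^2\le C(1\wedge4^ju^2)$. Hence
$$\Theta\le\frac C\tau\sum_{j\ge j_N}2^{-j(2a+1)}(1\wedge4^j\delta^2)\le\frac{C\delta^2I_N(\delta)}{N\tau}.\tag{29}$$
Indeed, the sum is of order $\delta^2\tau^{2a-1}$ if $a>1/2$, of order $\delta^2(1+\log(\tau/\delta))$ if $a=1/2$, and of order $\delta^{2a+1}$ if $a<1/2$.

Next, with all indices in $\mathbb T_n$,
$$m'(m-1)e^{m\bar v}\le\sum_{k\ne k'}\mathbf 1_{\{X_k\in V\}}\mathbf 1_{\{X_{2k}\in H\}}\mathbf 1_{\{X_{2k'}\in H\}}\prod_l\exp\big(\bar v\,\mathbf 1_{\{X_{2l}\in H\}}\big).$$
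The terms with $k=2k'$ vanish, as $V\cap H=\emptyset$. Under $P_g^*$ and given $X_1,\dots,X_{i-1}$, the variable $X_i$, $i\ge2$, lies in $V$ with probability at most $Ch$ and in $H$ with probability at most $C\tau$. Successive conditioning gives
$$\mathbb E_g^*\big[m'(m-1)e^{m\bar v}\big]\le C(1+Nh)N\tau^2e^{CN\tau\bar v}\le C(1+Nh)N\tau^2,$$
because $N\tau^{a+1}=1$. There are at most $1/\tau$ boxes. Combining this with (24), (26), (27), (29) and (8), we conclude that
$$\mathrm{KL}(\bar P_g,\bar P_0)\le C\big(1+s_N(\delta)\big).\tag{30}$$

*Step 6. Conclusion.* Between $f_0=0$ and $f_0=g$, both $f_0(x)$ and $f_0(x)-f_0(x')$ change by $5\delta$. If $\delta\ge\tau$ or $a=2$, then (23) and (F3) show that the suprema in (5) and (6) are at least $e^{-C(1+s_N(\delta))}$.

Otherwise, (25), (30) and (F3) bound these suprema below by
$$\tfrac14e^{-C(1+s_N(\delta))}-e^{-K_0/8}.$$
Here $s_N(\delta)\le s_N(\tau)=\tau^{1/\beta-1}=o(K_0)$, so the last term is negligible for $n\ge n_0$. This proves (5), and also (6) when $s_N(\delta)\le N\delta^2$.

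For the other case of (6), fix a smooth $\chi_1$ supported in $U$ with $\int\chi_1=0$ and $\int y\chi_1(y)dy=1$. Let $\tilde p=p^\natural+3\delta\chi_1$. For $\delta\le\delta_0$ and large $r$, the centered density $\tilde p(\cdot+3\delta)$ belongs to $\mathcal G_a$, by Lemma 10, or by (9) if $a=2$. Compare
$$(f_0,G_0)=(0,p^\natural)\qquad\text{and}\qquad(f_0,G_0)=\big(3\delta,\ \tilde p(\cdot+3\delta)\big).$$
The variables $X_{2k}$ are independent, with density $p^\natural$ in the first case and $\tilde p$ in the second. The divergence is at most $CN\delta^2$, and (F3) completes the proof of (6).

Finally, $\mathcal D$ contains the disjoint supports of $K\ge c\delta^{-1/\beta}$ translates of $g$. They are at mutual distance $5\delta$ for $\|\cdot\|_\circ$, and each satisfies (23) or (30) with the same reference law. If $s_N(\delta)\le\log N$, then (2) shows that $\delta\le N^{-c}$, so $\log K\ge c\log N$. Fano's inequality and (25) give (7). ∎

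**3.4. Proof of Proposition 7.** In each round, replace the learned score by $\psi=q*p$. The set $\mathcal A$ is no longer used, $m_*$ is the smallest bin count, and $\lambda=C_*t/(m_*d)$.

Now $\Psi=\Lambda$ and $|\psi|_+\le\sqrt{2A/b}$. If $\|f-g\|_{\mathcal D}\le d$, then (15) and (16) hold deterministically, with $\bar u=0$ and $\zeta=\sqrt{At/m_*}$. Step 3 of Section 3.2 therefore gives (a) for $\|\cdot\|_{\mathcal D}$, and gives (b) under the sole condition $t\le(4C_*)^{-2}m_*d^2A(q)$. Since $A(q_{j,j})\ge cd_j^{a-2}$, Steps 4 and 5 apply with $\|\cdot\|_{\mathcal D}$ and $s=s_N^*(\delta)$.

For the lower bounds, take $G=p^\natural\otimes p^\natural$ and apply (F3) to (23), as in Step 6 of Section 3.3. ∎

**3.5. Proof of Corollary 8.** Part (i) follows from (3)–(6).

For (ii), substitution in (2) shows that $s_N(\delta_N^\circ)$ is of exact order $\log N$. Here, for large $N$, $\delta_N^\circ\ge\tau$ if $\beta\le1$, while $\delta_N^\circ\le\tau N^{-c}$ if $\beta>1$. By (8), $s_N(K\delta)\ge K^{1/\beta}s_N(\delta)$ for $K\ge1$. The claim for $\|\cdot\|_\circ$ follows from (3) and (7). The claim for $\|\cdot\|_{\mathcal D}$ uses (4) and (6) as well.

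The same argument with Proposition 7 gives the rate $\delta_N^*$. It remains to compare the powers of $N$ when $\beta>1$. For $a\ge1/2$, the inequality $\frac3{(a+1)(2\beta+1)}<\frac1{a\beta+1}$ is equivalent to $(\beta-1)(2-a)>0$. For $a<1/2$, the inequality $\frac2{(2a+1)\beta+1}<\frac1{a\beta+1}$ is equivalent to $\beta>1$. ∎

## 4. Appendix

*Proof of Lemma 10.* By Plancherel's identity,
$$2\pi|\Delta_up|_2^2=\int2(1-\cos u\xi)|\hat p(\xi)|^2d\xi.$$
For $|\xi|\ge\omega$, the average of $2(1-\cos u\xi)$ over $u\in[0,2/\omega]$ is at least $1$. So $\int_{|\xi|>\omega}|\hat p|^2\le2\pi C_1(2/\omega)^a$ when $\omega\ge2/v_1$. Since $2(1-\cos z)\le z^2\wedge4$, we get for $v\le v_1$
$$2\pi c_1v^a\le v^2W_p(\omega)+8\pi C_1(2/\omega)^a.$$
Take $v=K/\omega$, with $K\ge2$ such that $c_1K^a\ge2^{a+3}C_1$. Then $W_p(\omega)\ge\pi c_1K^{a-2}\omega^{2-a}$ for $\omega\ge K/v_1$. The range $1\le\omega\le K/v_1$ is covered by (9), with $C_1$ in place of $r$. ∎

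*Proof of Lemma 11.* Let $\hat t$ be the least positive integer such that $\|g_\alpha-g_{\alpha'}\|\le d_\alpha+d_{\alpha'}$ whenever $t_\alpha,t_{\alpha'}\ge\hat t$. Among the candidates with $t_\alpha\ge\hat t$, select one with the smallest $d_\alpha$. If there is none, set $\hat g=0$.

Under the hypothesis, $\hat t\le t$ by the triangle inequality. For any $\alpha$ with $t_\alpha\ge t$, we then have $\|\hat g-g_\alpha\|\le2d_\alpha$, and so $\|\hat g-f\|\le3d_\alpha$. ∎
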